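# Synthetic Controls with Multiple Nonlinear Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordinary synthetic control estimator that matches $N=KT_0$ pre-treatment variables ($K$ outcomes, $T_0$ periods) using $J$ randomly sampled donors. Outcomes are unknown nonlinear functions of unobserved predictors, shocks are sub-Gaussian and independent across units, and fit is imperfect. With equally noisy donors and a stable pre-treatment signal, we characterize the outcomes whose counterfactual mean is estimated consistently under every donor distribution with a given support. All continuous outcomes qualify exactly when the treated unit is an *extreme point* of the convex hull of the noise-free profiles.

Under smoothness, a curvature condition, i.i.d. Gaussian shocks and $(\log J)^3=o(N)$, the worst-case bias has exact order
$$J^{-2/(4+d)}+\{N\log(e+JN^{-(4+d)/8})\}^{-1/4},$$
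where $d$ counts only the predictors that enter nonlinearly. In that setting the estimator is rate optimal among all estimators if and only if $J=O(N^{(4+d)/8})$. A change of matching norm is always within $\sqrt{\log J}$ of optimal. For time-invariant convex transformations of linear indices with symmetric random loadings, protection against all such transformations has a sharp threshold at $K=2d$ outcomes, which additional periods cannot lower.

*Keywords:* Synthetic control; Interpolation bias; Nonlinear factor model; Minimax rate

*JEL codes:* C14, C21, C23

## 1 Introduction

The synthetic control (SC) method of Abadie, Diamond and Hainmueller (2010) predicts the untreated outcome of a treated unit by a convex combination of $J$ donors. Tian, Lee and Panchenko (2023), henceforth TLP, use one set of weights to match $K$ outcomes over $T_0$ periods. Under a linear factor model and perfect fit, they bound the bias by $O(N^{-1/2})$ with $N=KT_0$, so that outcomes and periods are interchangeable. But variables as different as prices, patents and output are unlikely all to be linear in the same few predictors. Without linearity, an average of distant donors may match the treated unit before the treatment and miss it afterwards. This is known as interpolation bias.

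We determine when the unmodified SC estimator escapes this bias, and find that additional outcomes can do something that repeated measurements cannot. Suppose there is one predictor $x$. If every matching variable measures $x$, donors far away on either side give a good match, however long the panel. If a second outcome measures $x^2$, matching both forces the weighted variance of the donors' predictors to be zero. Nonnegative weights must then concentrate near the treated unit, and so they predict *any* continuous function of $x$. We develop this observation into four results.

1. **Consistency.** With equally noisy donors and a stable pre-treatment signal, we give a necessary and sufficient condition for consistency under every donor distribution with a given support (Proposition 1). It holds for all continuous outcomes exactly when the treated unit is an extreme point of the hull of noise-free profiles. The usual advice favours a treated unit well inside the hull.

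2. **Exact rate.** Under smoothness and a curvature condition, the weights localize in the $d$ nonlinear predictors and interpolate in the linear ones, without tuning. With Gaussian shocks and $(\log J)^3\le N$, we obtain matching upper and lower bounds on the bias (Proposition 2).

3. **Optimality.** Under the same smoothness and curvature conditions, the minimax rate is $J^{-2/(4+d)}+N^{-1/2}$, up to $\sqrt{\log J}$ in the second term. In the Gaussian case we determine exactly when the ordinary weights attain it (Proposition 3 and Corollary 1).

4. **Number of outcomes.** For convex outcomes, curvature follows from a one-sided version of TLP's eigenvalue condition (Proposition 4). In a single-index model with random loadings, this leads to the threshold $K=2d$ (Corollary 2).

Sun, Ben-Michael and Feller (2023) extend TLP's analysis to imperfect fit, keeping the linear model. Ferman and Pinto (2021) and Ferman (2021) show that noise acts as a ridge penalty on the weights, a fact we use throughout. Zhang, Wang and Zhang (2022) prove that the SC estimator is asymptotically as good as the best weighted average of donors, and TLP expect an analogue for multiple outcomes. Our comparison is with all estimators, but only up to constants.

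Existing remedies for nonlinearity change the estimator. Abadie and L'Hour (2021), Kellogg et al. (2021) and Tian (2023) add penalties or nearest-neighbour matching. The closest rate results are those of Feng (2023) and Deaner, Hsiang and Zeleneev (2025), who smooth over estimated neighbourhoods in nonlinear factor models. They need no curvature condition, and Feng can exploit higher-order smoothness. However, they require a neighbourhood size or bandwidth, and their rates depend on the total number of latent predictors. Our exponents depend only on $d$.

The link between positivity, extreme points and approximation is due to Korovkin (1953) and Bauer (1961); see Phelps (2001). Slawski and Hein (2013) show that nonnegativity can replace explicit regularization in sparse regression. To our knowledge, the characterization and the exact rate for the SC estimator are new.

Section 2 sets out the framework and the main results. Section 3 gives an analytical illustration, and Section 4 concludes. All proofs are in Appendix A.

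## 2 Theoretical Framework

### 2.1 Nonlinear multiple outcomes framework

Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are never treated. The untreated potential outcomes are
$$Y^0_{it,k}=g_{t,k}(\mu_i)+\varepsilon_{it,k}.\tag{1}$$
The functions $g_{t,k}$ are unknown and nonrandom. The predictors $\mu_i$ are unobserved and lie in a compact subset $\mathcal M$ of a Euclidean space. We treat $\mu_1$ as fixed, and the donors' predictors as independent draws from a distribution $P$ on $\mathcal M$. Affine $g_{t,k}$ give an interactive fixed effects model, as in TLP.

Stack the pre-treatment variables into vectors $Y_i$, $g(\mu)$ and $\varepsilon_i$ in $\mathbb R^N$. Let $\mathcal W$ be the simplex and $|\cdot|$ the Euclidean norm. The multiple-outcome SC weights are any measurable solution
$$\hat w\in\arg\min_{w\in\mathcal W}\Big|Y_1-\sum_j w_jY_j\Big|^2.\tag{2}$$

Fix a period $t>T_0$ and an outcome $k$. Write $m=g_{t,k}$, and let $\tau$ be the nonrandom treatment effect on unit 1. The estimator $\hat\tau=Y_{1t,k}-\sum_j\hat w_jY_{jt,k}$ satisfies
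$$\hat\tau-\tau=\varepsilon_{1t,k}-\Delta(\hat w),\qquad \Delta(w)=\sum_jw_jY_{jt,k}-m(\mu_1).$$
The treated unit's own shock cannot be predicted, so we study $\Delta$. We call the estimator *consistent at $m$* if $\mathbb E\Delta(\hat w)^2\to0$ whenever $J,N\to\infty$ with $\log J/N\to0$.

The *profile* of a unit with predictors $\mu$ is
$$\phi(\mu)=N^{-1/2}\{g(\mu)-g(\mu_1)\}.$$
Throughout, $L\ge1$ is a fixed constant.

**Condition 1 (Transitory shocks).** Given the predictors:

1) $\varepsilon_i=\Sigma_i^{1/2}\xi_i$, where all coordinates of all $\xi_i$ are independent, with mean zero, variance one and sub-Gaussian norm at most $L$;
2) $\|\Sigma_i\|\le L$ and $\sigma_i^2:=\operatorname{tr}\Sigma_i/N\ge1/L$;
3) given also the pre-treatment shocks, the post-treatment shocks $\varepsilon_{it,k}$ have mean zero and variance at most $L$, and are uncorrelated across units.

This allows heteroskedasticity and correlation among a unit's pre-treatment shocks. We never assume perfect fit.

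### 2.2 Consistency and extreme points

**Condition 2 (Stable signal).** As $N\to\infty$, $\phi(\mu)'\phi(\mu')$ converges uniformly on $\mathcal M^2$ to a continuous function $\Gamma(\mu,\mu')$.

We can write $\Gamma(\mu,\mu')=\langle\phi_\infty(\mu),\phi_\infty(\mu')\rangle$ for a continuous map $\phi_\infty$ into a separable Hilbert space, with $\phi_\infty(\mu_1)=0$. A probability measure $\nu$ on $\mathcal M$ *represents* the treated unit if $\int\phi_\infty\,d\nu=0$. Such a measure is a mixture of units that has the same noise-free history as unit 1.

The treated unit is *extreme* if the point mass at $\mu_1$ is its only representing measure. Equivalently, $\phi_\infty(\mu_1)$ is an extreme point of the closed convex hull of $\phi_\infty(\mathcal M)$, and no other point of $\mathcal M$ has the same profile (Phelps, 2001, Chapter 1).

**Proposition 1.** *Suppose that Conditions 1 and 2 hold, $\mu_1$ is in the support of $P$, and $m$ is continuous.*

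*(a) The estimator is consistent at $m$ if*
$$\int m\,d\nu=m(\mu_1)\quad\text{for every representing measure }\nu.\tag{3}$$

*For (b) and (c), suppose also that $\sigma_j^2$ equals a constant $\sigma^2$ for all donors.*

*(b) If some representing measure has a density in $L^2(P)$, let $q^*$ be the one of smallest norm. Then*
$$\lim_{J\to\infty}\lim_{N\to\infty}(\mathbb E\hat\tau-\tau)=m(\mu_1)-\int mq^*\,dP.$$

*(c) The estimator is consistent at $m$ for every $P$ with support $\mathcal M$ if and only if (3) holds. It is consistent at every continuous $m$ for every such $P$ if and only if the treated unit is extreme.*

The linear theory is one case of (3). If $\phi_\infty$ is affine and injective, every representing measure has mean $\mu_1$, so (3) holds for affine $m$. At an extreme point, (3) holds even for an outcome that has no functional relation to the matching variables.

Part (b) gives the limiting interpolation bias. It applies whenever the profiles span a finite-dimensional space and the treated unit lies in the relative interior of the convex hull of $\phi_\infty(\operatorname{supp}P)$.

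### 2.3 The exact rate

To obtain rates, we add an unknown nonlinear term to the interactive fixed effects model. Write $\mu=(x,z)\in\mathbb R^d\times\mathbb R^f$, with $d\ge1$ and $f\ge0$. The researcher need not know $d$ or $f$.

**Condition 3 (Smoothness).**

1) $\mathcal M=\mathcal X\times\mathcal Z$ is convex, contains the ball of radius $1/L$ about $\mu_1$, and lies in the ball of radius $L$ about $\mu_1$. The density of $P$ lies between $1/L$ and $L$ on $\mathcal M$.
2) For $t\le T_0$, $g_{t,k}(\mu)=h_{t,k}(x)+z'\lambda_{t,k}$. The first three derivatives of $\phi$ are continuous and bounded by $L$ in operator norm.

**Condition 4 (Curvature).** For every probability measure $\nu$ on $\mathcal M$,
$$\Big|\int(\mu-\mu_1)\,d\nu\Big|+\int|x-x_1|^2\,d\nu\le L\Big|\int\phi\,d\nu\Big|.$$

Without the second term, and for affine $\phi$, this is an eigenvalue condition like TLP's. Given Condition 3, it holds for some $L$ if two things are true:

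- the Jacobian of $\phi$ at $\mu_1$ has smallest singular value at least $c>0$;
- some unit vector $u$ satisfies $u'\phi(\mu)\ge c|x-x_1|^2$ on $\mathcal M$.

The second requirement bounds the second term, and a Taylor expansion then bounds the first.

Let $\mathcal F$ be the class of twice differentiable functions $m(\mu)=h(x)+z'\lambda$ with $|\nabla m(\mu_1)|\le1$ and $\sup\|\nabla^2h\|\le2$. Define
$$\mathrm{Bias}=\sup_{m\in\mathcal F}|\mathbb E\hat\tau-\tau|,\qquad \mathrm{Risk}(w)=\sup_{m\in\mathcal F}\{\mathbb E\Delta(w)^2\}^{1/2}.$$
In Sections 2.3 and 2.4, the positive constants $c$ and $C$ depend only on $(d,f,L)$.

**Proposition 2.** *Suppose that Conditions 1, 3 and 4 hold.*

*(a) If $J\ge2$ and $\log J\le N$, then*
$$\mathrm{Risk}(\hat w)\le C\{J^{-2/(4+d)}+(\log J/N)^{1/4}\}.$$

*(b) Suppose that the pre-treatment shocks are i.i.d. $N(0,\sigma^2)$ and independent of the predictors, that $J\ge C$, and that $(\log J)^3\le N$. Then*
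$$c\,\rho_{J,N}\le\mathrm{Bias}\le\mathrm{Risk}(\hat w)\le C\rho_{J,N},$$
*where*
$$\rho_{J,N}=J^{-2/(4+d)}+\{N\log(e+JN^{-(4+d)/8})\}^{-1/4}.$$

The lower bound holds in every model that meets these conditions. The first term of $\rho_{J,N}$ is Stone's (1980) rate for regression on $d$ *observed* covariates. Curvature pulls the weights toward nearby donors, while noise spreads them out, and (2) balances the two forces at the optimal bandwidth.

The second term is the cost of overfitting. The weights favour donors whose shocks happen to correlate with those of unit 1, and the search for such donors widens the neighbourhood. This term depends on $K$ and $T_0$ only through $N$, so $T_0=1$ is allowed.

### 2.4 Adjusting for short histories

The overfitting term can be reduced by changing the matching norm. Set aside $\lfloor J/2\rfloor$ donors as a reference group $\mathcal R$, and define
$$\|v\|_*=\max_{l,l'\in\mathcal R}|v'(Y_l-Y_{l'})|/N.$$
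Let $\tilde w$ minimize
$$\Big\|Y_1-\sum_jw_jY_j\Big\|_*+|w|$$
over the simplex on the remaining donors. This is a convex program with no tuning parameter. The use of inner products with third units comes from Zhang, Levina and Zhu (2017). Liao, Shi and Zheng (2025) use a related sup-norm criterion in the linear SC model.

**Proposition 3.** *Let $J\ge4$ and $N\ge\max\{\log J,\,d+f+3\}$.*

*(a) Under Conditions 1, 3 and 4,*
$$\mathrm{Risk}(\tilde w)\le C\{J^{-2/(4+d)}+(\log J/N)^{1/2}\}.$$

*(b) Let $L$ exceed a constant that depends on $(d,f)$. For any estimator $\hat m$ based on the untreated observations, there is a model satisfying Conditions 1, 3 and 4, with i.i.d. $N(0,1)$ shocks and $m\in\mathcal F$, in which*
$$\{\mathbb E(\hat m-m(\mu_1))^2\}^{1/2}\ge c\{J^{-2/(4+d)}+N^{-1/2}\}.$$

**Corollary 1.** *Consider the class of models in Proposition 3(b), and let $J\to\infty$ with $(\log J)^3=o(N)$. The ordinary SC estimator attains the minimax order of risk if and only if $J=O(N^{(4+d)/8})$.*

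## 3 Analytical illustration: how many outcomes are needed?

Condition 4 holds for convex outcomes whose gradients point in all directions. Index the matching variables by $n=1,\dots,N$, and write $s_+=\max(s,0)$. Changing the sign of a matching variable does not change $\hat w$, so concave outcomes are also covered.

**Proposition 4.** *Suppose that Condition 3 holds and each $g_n$ is convex. Suppose also that, for some $\xi>0$, all $x\in\mathcal X$ and all unit vectors $v$,*
$$\frac1N\sum_n\nabla^2h_n(x)\succeq\xi I,\qquad \frac1N\sum_n\{\nabla g_n(\mu_1)'v\}_+^2\ge\xi.$$
*Then Condition 4 holds with a constant that depends only on $L$ and $\xi$.*

Without the positive part, the second inequality is TLP's eigenvalue condition applied to the gradients.

Now let $f=0$, and suppose that each outcome is a linear index observed on an unknown scale:
$$g_{t,k}(x)=\delta_{t,k}+G_k(\lambda_k'x),\qquad t\le T_0.\tag{4}$$
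Call the links *admissible* if each $G_k$ is three times continuously differentiable, with $G_k'>0$ and $G_k''>0$. An outcome that is log-linear in $x$ but recorded in levels is an example.

**Corollary 2.** *Assume (4), Condition 1 with a common donor variance $\sigma^2$, and Condition 3(1).*

*(a) Suppose that no closed half-space bounded by a hyperplane through the origin contains all of $\lambda_1,\dots,\lambda_K$. Then, for all admissible links, Conditions 3 and 4 hold with a constant that does not depend on $T_0$. Hence Proposition 2 applies.*

*(b) Suppose that $\lambda_k'v>0$ for all $k$ and some $v$. Then there are admissible links for which $\lim_{J\to\infty}\lim_{T_0\to\infty}(\mathbb E\hat\tau-\tau)\neq0$, even for the linear outcome $m(x)=\lambda_1'x$.*

*(c) If the $\lambda_k$ are drawn independently from a density that is symmetric about zero, then almost surely exactly one of the two cases occurs. Case (b) has probability*
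$$2^{1-K}\sum_{i=0}^{d-1}\binom{K-1}{i}.$$

This probability is one for $K\le d$ and one half at $K=2d$. As $d\to\infty$, it tends to zero if $K\ge(2+\epsilon)d$ and to one if $K\le(2-\epsilon)d$. It does not involve $T_0$. In model (4), periods average out the noise, but the outcomes determine whether interpolation bias remains. A period with new loadings would count as a new set of outcomes.

## 4 Conclusion

The SC method does not need a linear factor model when the matching variables are curved in the right way. Nonnegativity of the weights then supplies the localization that other methods impose through a bandwidth. With enough matching variables, the resulting rate cannot be improved.

For applied work, the results suggest choosing outcomes that respond to the predictors in different directions and with different curvature. A close fit from the interior of the hull protects only those outcomes that satisfy (3), if the guarantee is to hold for all donor distributions. When donors are numerous relative to matching variables, the norm in Section 2.4 reduces overfitting.

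The theory has limits. It needs a growing donor pool and post-treatment shocks that cannot be predicted from earlier ones. Condition 4 concerns latent quantities, and we do not provide a test of it. The exact rate is proved only for i.i.d. Gaussian shocks.

## Appendix A: Technical Derivations and Proofs

### Notation and preliminary lemmas

Translate the predictors so that $\mu_1=0$. Put $e_i=N^{-1/2}\varepsilon_i$, $\phi_j=\phi(\mu_j)$ and $\ell=(\log J/N)^{1/2}$. For $w\in\mathcal W$, let
$$\phi_w=\sum_jw_j\phi_j,\qquad e_w=\sum_jw_je_j,\qquad b(w)=|\phi_w|.$$
Then $\hat w$ minimizes $Q(w)=|\phi_w+e_w-e_1|^2$. Condition 1(3) gives $\mathbb E\hat\tau-\tau=-\mathbb E\Delta(\hat w)$. For any weights computed from pre-treatment data, it also gives
$$\mathbb E\Delta(w)^2\le\mathbb E\Big\{\sum_jw_jm(\mu_j)-m(0)\Big\}^2+L\,\mathbb E|w|^2.\tag{A.1}$$

Under Condition 3, $\phi(\mu)=A\mu+R(x)$, with $\|A\|\le L$ and $|R(x)|\le L|x|^2$. Let $D=\sum_jw_j\mu_j$ and $V=\sum_jw_j|x_j|^2$. Conditions 3 and 4 give
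$$L^{-1}(|D|+V)\le b(w)\le L(|D|+V).\tag{A.2}$$
For $m\in\mathcal F$, Taylor's theorem gives $|\sum_jw_jm(\mu_j)-m(0)|\le|D|+V$. Hence
$$\mathrm{Risk}(w)^2\le C\,\mathbb E\{b(w)^2+|w|^2\}.\tag{A.3}$$

Let $Z$ be the largest of $|e_i'e_{i'}|$ for $i\ne i'$, $\big||e_j|^2-\sigma_j^2\big|$ and $|\phi_j'e_i|$, over all units $i,i'$ and donors $j$. Define
$$F(w)=b(w)^2+\sum_j\sigma_j^2w_j^2.$$

**Lemma A.1.** *Suppose that Condition 1 holds, $\sup|\phi|\le C$, $J\ge2$ and $\log J\le N$. Then $\mathbb EZ^2\le C\ell^2$ and $F(\hat w)\le\min_{\mathcal W}F+14Z$.*

*Proof.* Condition on the predictors. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\Pr(|\xi'B\xi-\mathbb E\xi'B\xi|>s)\le2\exp\{-c\min(s^2/\|B\|_F^2,\ s/\|B\|)\}.$$
Each $e_i'e_{i'}$ is such a form, with $\|B\|\le C/N$ and $\|B\|_F^2\le C/N$. Each $\phi_j'e_i$ is sub-Gaussian with scale $CN^{-1/2}$. A union bound gives
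$$\Pr(Z>s)\le CJ^2\exp\{-cN\min(s^2,s)\},$$
and integration gives the first claim. Expanding the square shows that $\big|Q(w)-|e_1|^2-F(w)\big|\le7Z$ on $\mathcal W$, which gives the second. ∎

Next we construct comparison weights under Condition 3. For $s\le1/(2L)$, let $U_s=\{|x|\le s,\ |z|\le1/(2L)\}$, and let $p$ be the density of $P$. Using auxiliary randomness, mark donor $j$ with probability $\mathbf 1\{\mu_j\in U_s\}/\{Lp(\mu_j)\}$. Retain each marked donor with probability $\pi$, independently across donors and independently of the predictors and marks. Let $w^\circ$ put equal weight on the $n$ retained donors.

**Lemma A.2.** *Under Condition 3,*
$$\Pr(n=0)+\mathbb E\big[\{b(w^\circ)^2+|w^\circ|^2\}\mathbf 1\{n\ge1\}\big]\le C\{s^4+(J\pi s^d)^{-1}\}.$$

*Proof.* The count $n$ is binomial with mean $cJ\pi s^d$. Thus $\Pr(n=0)$ and $\mathbb E[n^{-1}\mathbf 1\{n\ge1\}]$ are at most $C/(J\pi s^d)$. Given $n$, the retained predictors are i.i.d. uniform on the symmetric set $U_s$. Therefore $\mathbb E(|D|^2\mid n)\le C/n$, $V\le s^2$ and $|w^\circ|^2=1/n$. Now apply the upper bound in (A.2). ∎

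### Proofs

**Proof of Proposition 1.** Write $\nu_w=\sum_jw_j\delta_{\mu_j}$. By Condition 2, $\phi$ is bounded for large $N$, and $b(w)^2-|\int\phi_\infty\,d\nu_w|^2\to0$ uniformly in $w$ and in the predictors.

*(a)* Put equal weights on the donors within distance $\delta$ of $\mu_1$. Their number diverges in probability, so
$$\limsup\mathbb E\min F\le\sup_{|\mu|\le\delta}\Gamma(\mu,\mu).$$
The right side vanishes as $\delta\to0$, and Lemma A.1 gives $\mathbb EF(\hat w)\to0$. Hence $\mathbb E|\hat w|^2\to0$, and $\int\phi_\infty\,d\nu_{\hat w}\to0$ in probability.

The map $\nu\mapsto|\int\phi_\infty\,d\nu|^2$ is weakly continuous. By (3), it is positive on the weakly compact set $\{\nu:|\int m\,d\nu-m(0)|\ge\epsilon\}$, so it is bounded away from zero there. Thus $\int m\,d\nu_{\hat w}\to m(0)$ in probability. Since $m$ is bounded, (A.1) proves the claim.

*(b)* Write $\psi=\phi_\infty$, $\psi_j=\psi(\mu_j)$ and $q=q^*$. The density $q$ exists and is unique, because the representing densities form a closed convex subset of $L^2(P)$. Let $w^\infty$ minimize the strongly convex function
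$$F_\infty(w)=\Big|\sum_jw_j\psi_j\Big|^2+\sigma^2|w|^2$$
over $\mathcal W$. For fixed $J$, Lemma A.1 gives $\hat w\to w^\infty$ in probability as $N\to\infty$. It remains to show that $\nu_{w^\infty}\to qP$ weakly in probability as $J\to\infty$.

We first prove that
$$JF_\infty(w^\infty)\le\sigma^2\|q\|^2+o_p(1).\tag{A.4}$$
Fix $\alpha>0$, and set $H=\int\psi\otimes\psi\,q\,dP$ and $B=(H+\alpha I)^{-1}$. Define
$$p_j=\frac{q(\mu_j)}{\sum_lq(\mu_l)},\qquad\bar\psi=\sum_jp_j\psi_j,\qquad w_j=p_j\{1-\langle B\bar\psi,\psi_j-\bar\psi\rangle\}.$$
These weights sum to one. Since $\int\psi q\,dP=0$, we have $|\bar\psi|=O_p(J^{-1/2})$. Hence $w\in\mathcal W$ with probability tending to one, and $J|w|^2\to\|q\|^2$ in probability.

The $p$-weighted covariance operator of the $\psi_j$ converges in probability to $H$ in Hilbert–Schmidt norm, by the law of large numbers. Therefore
$$\sum_jw_j\psi_j=(I-HB)\bar\psi+o_p(J^{-1/2})=\alpha B\bar\psi+o_p(J^{-1/2}).$$
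Moreover,
$$J\,\mathbb E\Big|\alpha B\,J^{-1}\sum_jq(\mu_j)\psi_j\Big|^2=\int|\alpha B\psi|^2q^2\,dP.$$
As $\alpha\to0$, the contraction $\alpha B$ converges strongly to the projection onto $\ker H$. Also $\psi(\mu)\perp\ker H$ for $qP$-almost every $\mu$. The integral therefore tends to zero by dominated convergence, and Markov's inequality gives (A.4).

Every subsequence now has a further subsequence along which, almost surely, three statements hold:

- $\limsup J|w^\infty|^2\le\|q\|^2$;
- $\int\psi\,d\nu_{w^\infty}\to0$;
- the empirical distribution of the donors converges weakly to $P$.

Any weak limit $\nu$ of $\nu_{w^\infty}$ along it is a representing measure. By Cauchy–Schwarz, $|\int\chi\,d\nu|\le\|q\|\,\|\chi\|_{L^2(P)}$ for every continuous $\chi$. Thus $\nu$ has a density of norm at most $\|q\|$, and uniqueness gives $\nu=qP$.

*(c)* Sufficiency is part (a). For necessity, take a representing $\nu$ with $\int m\,d\nu\ne m(0)$. Let $P=(1-\epsilon)\nu+\epsilon P_0$, where $P_0$ has support $\mathcal M$. Then $d\nu/dP\le1/(1-\epsilon)$, so
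$$\|q^*-1\|^2=\|q^*\|^2-1\le\epsilon/(1-\epsilon).$$
Hence $\int mq^*\,dP\to\int m\,d\nu$ as $\epsilon\to0$, and the limit in (b) is nonzero for small $\epsilon$. Letting $N$ grow fast enough with $J$ contradicts consistency. Finally, (3) holds for all continuous $m$ exactly when every representing measure is $\delta_{\mu_1}$.

For the remark after the proposition, note that the barycentres $\int\psi q\,dP$ of bounded densities $q$ form a convex set. This set is dense in the convex hull of $\psi(\operatorname{supp}P)$. In finite dimensions it therefore contains the relative interior of that hull. ∎

**Proof of Proposition 2.** *(a)* Apply Lemma A.2 with $\pi=1$ and $s=J^{-1/(4+d)}/(2L)$. Since $F$ is bounded, $\mathbb E\min F\le CJ^{-4/(4+d)}$. Lemma A.1 and (A.3) complete the proof.

*(b)* Rescale so that $\sigma=1$, which changes only the constants. Let $\Psi$ be the standard normal upper tail function.

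*Step 1: scales.* If $J\Psi(1)\ge N^{(4+d)/8}$, let $a\ge1$ solve $J\Psi(a)=(a\sqrt N)^{(4+d)/4}$. Otherwise let $a=1$. Put $r=\{J\Psi(a)\}^{-2/(4+d)}$. Then
$$J\Psi(a)r^{d/2}=r^{-2},\qquad N^{-1/2}\le ar^2,\quad\text{with equality if }a>1.\tag{A.5}$$
Normal tail bounds give $a^2\asymp\log(e+JN^{-(4+d)/8})$, and hence $r\asymp\rho_{J,N}$. Since $(\log J)^3\le N$,
$$\ell^2\le(N\log J)^{-1/2}\le Cr^2.$$
Also $J^{-1}+e^{-cN}\le Cr^2$, and $r$ is small when $J$ is large.

*Step 2: the criterion.* Put $\eta=|e_1|/\sqrt N$ and $\zeta_j=\sqrt N\,e_j'e_1/|e_1|$. The $\zeta_j$ are i.i.d. standard normal, and are independent of $e_1$ and of the predictors. The weights $\hat w$ minimize
$$\bar Q(w):=Q(w)-|e_1|^2+2\eta a=b(w)^2+|e_w|^2-2\eta\sum_jw_j(\zeta_j-a)+2\phi_w'(e_w-e_1).$$
Let $\mathcal E$ be the event on which all of the following hold:

- $1/2\le|e_1|\le2$ and $\max_j|\zeta_j|\le C\sqrt{\log J}$;
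- $|A'e_i|\le C\ell$ and $|R(x_j)'e_i|\le C\ell|x_j|^2$ for all $i$ and $j$;
- $|e_w|\ge|w|/4-9\ell$ for all $w\in\mathcal W$.

The first two items hold with probability at least $1-J^{-1}-Ce^{-cN}$, by Gaussian tail bounds. The third follows from Theorem 1 of Raskutti, Wainwright and Yu (2010). That theorem states that an $N\times J$ standard Gaussian matrix $X$ satisfies $|Xv|/\sqrt N\ge|v|/4-9\ell\|v\|_1$ for all $v$, with probability at least $1-Ce^{-cN}$. Thus $\Pr(\mathcal E^c)\le Cr^2$.

On $\mathcal E$, the identity $\phi_w=AD+\sum_jw_jR(x_j)$ and (A.2) give
$$|2\phi_w'(e_w-e_1)|\le C\ell b(w)\le b(w)^2/2+Cr^2.$$
Therefore, for all $w\in\mathcal W$,
$$\bar Q(w)\ge\frac{b(w)^2}2+\frac{|w|^2}{32}-2\eta\sum_jw_j(\zeta_j-a)-Cr^2.\tag{A.6}$$

*Step 3: comparison weights.* Use Lemma A.2 with $s=\sqrt r$, retaining the marked donors that have $\zeta_j\ge a$. Then $\pi=\Psi(a)$, and by (A.5) the bound in the lemma is $Cr^2$. Let $\mathcal E'=\mathcal E\cap\{n\ge1\}$, so that $\Pr(\mathcal E'^c)\le Cr^2$. On $\mathcal E'$,
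$$\bar Q(\hat w)\le\bar Q(w^\circ)\le U:=\tfrac32b(w^\circ)^2+|e_{w^\circ}|^2+Cr^2.\tag{A.7}$$

On $\mathcal E'$, the component of $e_{w^\circ}$ along $e_1$ has squared length at most $\max_j\zeta_j^2/N\le C\ell^2$. Given $e_1$, the components of the $e_j$ orthogonal to $e_1$ are independent of each other and of $w^\circ$. Their contribution to $|e_{w^\circ}|^2$ therefore has conditional mean at most $|w^\circ|^2$. It follows that $\mathbb E[U\mathbf 1_{\mathcal E'}]\le Cr^2$.

*Step 4: the gain from fitting noise.* For $t,\beta>0$, define $S(t,\beta)=\sum_j(\zeta_j-t-\beta|x_j|^2)_+^2$. By Cauchy–Schwarz,
$$\sum_jw_j(\zeta_j-t)\le\beta V+|w|\,S(t,\beta)^{1/2}\quad\text{for all }w\in\mathcal W.\tag{A.8}$$
For $y\ge0$ we have $\Psi(t+y)\le\Psi(t)e^{-ty}$, and so $\mathbb E(\zeta_j-t-y)_+^2\le2\Psi(t)e^{-ty}/t^2$. Integrating against the bounded density of $x_j$ gives
$$\mathbb ES(t,\beta)\le CJ\Psi(t)\,t^{-2}(t\beta)^{-d/2}.\tag{A.9}$$

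*Step 5: upper bound.* Take $t=a$ and $\beta=1/(ar)$. By (A.5) and (A.9), $\mathbb ES\le C/(ar)^2$. On $\mathcal E$ we have $\eta\le2ar^2$. Thus (A.8), (A.2) and Young's inequality give
$$2\eta\sum_jw_j(\zeta_j-a)\le\frac{b(w)^2}4+\frac{|w|^2}{64}+Cr^2+Ca^2r^4S.$$
Combining this with (A.6) and (A.7), on $\mathcal E'$,
$$\frac{b(\hat w)^2}4+\frac{|\hat w|^2}{64}\le U+Cr^2+Ca^2r^4S.$$
The left side is always bounded, so $\mathbb E\{b(\hat w)^2+|\hat w|^2\}\le Cr^2$. By (A.3), $\mathrm{Risk}(\hat w)\le Cr$. Jensen's inequality gives $\mathrm{Bias}\le\mathrm{Risk}(\hat w)$.

*Step 6: lower bound.* From now on, $V$ is evaluated at $\hat w$. By Markov's inequality, there is a constant $C_1$ such that the event
$$\mathcal G=\mathcal E'\cap\{U\le C_1r^2,\ |\hat w|\le C_1r\}$$
has probability at least $3/4$ for large $J$. We show that $\Pr(\mathcal G\cap\{V\le\epsilon r\})\le1/4$ for a small constant $\epsilon$.

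If $a>1$, then $\eta\ge ar^2/2$ on $\mathcal G$. In that case (A.6) and (A.7) give $\sum_j\hat w_j(\zeta_j-a)\ge-M_0/a$ for a constant $M_0>0$. Put $M=M_0+2$ and $a_0=\sqrt{2M}$.

Suppose first that $a>a_0$. Take $t=a-M/a\ge a/2$ and $\beta=1/(\epsilon ar)$. On $\mathcal G\cap\{V\le\epsilon r\}$, the left side of (A.8) is at least $2/a$, while $\beta V\le1/a$. Hence $S(t,\beta)\ge(C_1ar)^{-2}$ there. The normal hazard rate at $y\ge0$ is at most $y+1$, so $\Psi(t)\le e^{2M}\Psi(a)$. Then (A.5) and (A.9) give
$$\mathbb ES(t,\beta)\le Ce^{2M}\epsilon^{d/2}(ar)^{-2}.$$
Markov's inequality bounds the probability of the event by $C\epsilon^{d/2}$.

Suppose next that $a\le a_0$. Let $n_\epsilon$ count the donors with $|x_j|^2\le2\epsilon r$. If $V\le\epsilon r$, these donors carry at least half of the weight. On $\mathcal G$, Cauchy–Schwarz then gives $n_\epsilon\ge(2C_1r)^{-2}$. But
$$\mathbb En_\epsilon\le CJ(\epsilon r)^{d/2}\le C\epsilon^{d/2}r^{-2}/\Psi(a_0),$$
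so the probability is again at most $C\epsilon^{d/2}$.

In both cases, $\Pr(V>\epsilon r)\ge1/2$ for small $\epsilon$. The function $m(\mu)=|x|^2$ belongs to $\mathcal F$, and its absolute bias is $\mathbb EV\ge\epsilon r/2$. ∎

**Proof of Proposition 3.** *(a)* Let $[v]=\max_{l,l'\in\mathcal R}|v'(\phi_l-\phi_{l'})|$. For weights supported outside $\mathcal R$, expanding the inner products gives
$$\Big|\,\big\|Y_1-\textstyle\sum_jw_jY_j\big\|_*-[\phi_w]\,\Big|\le10Z,\qquad[\phi_w]\le Cb(w).\tag{A.10}$$
We claim that there is a constant $\delta>0$ with the following property. If the reference predictors form a $\delta$-net of $\mathcal M$, then $[\phi_w]\ge c\,b(w)$ for all $w$.

Let $\mathcal B$ be the convex hull of $\{\phi(\mu)-\phi(\mu'):\mu,\mu'\in\mathcal M\}$. It is symmetric and contains $\phi(\mathcal M)$. For $0<s\le1/L$, Taylor's theorem gives
$$Av=s^{-1}\phi(sv)+O(s)\qquad(|v|\le1),$$
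$$\frac{R(x)}{|x|^2}=\frac{\phi(x,0)-s^{-1}\phi(sx,0)}{|x|^2}+O(s)\qquad(|x|\ge s),$$
$$\frac{R(x)}{|x|^2}=\frac{R(sx/|x|)}{s^2}+O(s)\qquad(0<|x|<s).$$
The last expansion uses the bound on third derivatives. Thus each $Av$ and each $R(x)/|x|^2$ lies within $Cs$ of $2s^{-3}\mathcal B$. It follows that $\phi_w$ lies within $Cs(|D|+V)$ of $2s^{-3}(|D|+V)\mathcal B$.

Every element of $\mathcal B$ lies within $2L\delta$ of the convex hull of the vectors $\phi_l-\phi_{l'}$, $l,l'\in\mathcal R$. Taking inner products with $\phi_w$ and using (A.2), we obtain
$$b(w)^2\le Lb(w)\big\{2s^{-3}[\phi_w]+(Cs+4Ls^{-3}\delta)\,b(w)\big\}.$$
Choosing first $s$ and then $\delta$ small proves the claim.

By Condition 3(1), a ball of radius $\delta/2$ centred in $\mathcal M$ has $P$-mass at least $c$. The net property therefore fails with probability at most $Ce^{-cJ}$. Construct $w^\circ$ from the non-reference donors as in the proof of Proposition 2(a). When the net property holds and $n\ge1$, (A.10) gives
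$$c\,b(\tilde w)+|\tilde w|\le Cb(w^\circ)+|w^\circ|+20Z.$$
Otherwise the left side is bounded. Now square, take expectations, and apply Lemmas A.1 and A.2 and (A.3).

*(b)* Let $\mathcal X$ and $\mathcal Z$ be unit balls, and let $P$ be uniform. Let the $N$ matching functions cycle through the $d+f$ coordinates of $\mu$ and the function $|x|^2$. For any $|\mu_1|\le1/2$, Condition 3 holds when $L$ is large. So does Condition 4, because
$$|x|^2-|x_1|^2=|x-x_1|^2+2x_1'(x-x_1).$$

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two models have Kullback–Leibler divergence at most $C$ and their targets differ by $\gamma$, then any estimator has root mean squared error at least $c\gamma$ in one of them.

First take $\mu_1=0$, and compare $m=0$ with $m=s^2\chi(x/s)$, where $s=J^{-1/(4+d)}$. Here $\chi$ is a smooth even function supported in the unit ball, with $\chi(0)>0$ and Hessian norm at most 2. Even if all predictors are revealed, the divergence is at most $CJs^{4+d}=C$. The targets differ by $\chi(0)J^{-2/(4+d)}$. This is Stone's (1980) argument.

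Next let $m$ be the first coordinate of $x$. Compare $\mu_1=0$ with $\mu_1$ equal to $N^{-1/2}$ times the first basis vector. Only the law of $Y_1$ changes, and each of its $N$ means moves by at most $N^{-1/2}$. The divergence is at most $1/2$, and the targets differ by $N^{-1/2}$. The larger of the two bounds is at least half their sum. ∎

**Proof of Corollary 1.** Put $y=JN^{-(4+d)/8}$. If $y$ is bounded, then $\rho_{J,N}\asymp J^{-2/(4+d)}$, and Propositions 2(b) and 3(b) give optimality. If $y\to\infty$ along a subsequence, then along it
$$\frac{\rho_{J,N}}{J^{-2/(4+d)}}\ge\frac{y^{2/(4+d)}}{\{\log(e+y)\}^{1/4}}\to\infty,\qquad\frac{\rho_{J,N}}{\ell}\ge c\Big\{\frac N{(\log J)^3}\Big\}^{1/4}\to\infty.$$
By Proposition 3(a), $\tilde w$ then has risk of strictly smaller order. ∎

**Proof of Proposition 4.** Let $D=\int\mu\,d\nu$, $V=\int|x|^2d\nu$ and $b=|\int\phi\,d\nu|$. Write
$$B_n:=\int\{g_n-g_n(0)\}\,d\nu=\nabla g_n(0)'D+\kappa_n.$$
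Convexity gives $\kappa_n\ge0$, and the Hessian bound gives $N^{-1}\sum_n\kappa_n\ge\xi V/2$. Therefore
$$b^2=\frac1N\sum_nB_n^2\ge\frac1N\sum_n\{\nabla g_n(0)'D\}_+^2\ge\xi|D|^2.$$
Also
$$\frac{\xi V}2\le\frac1N\sum_n\{|B_n|+|\nabla g_n(0)'D|\}\le b+L|D|.$$
Together these bound $|D|+V$ by a multiple of $b$. ∎

**Proof of Corollary 2.** In model (4), $\phi(\mu)'\phi(\mu')$ and the norms of the derivatives of $\phi$ do not depend on $T_0$. In particular, Condition 2 holds.

*(a)* For each unit vector $v$, some $\lambda_k'v$ is positive. By compactness, $K^{-1}\sum_k(\lambda_k'v)_+^2$ is bounded away from zero, and hence $K^{-1}\sum_k\lambda_k\lambda_k'$ is positive definite. On the relevant compact ranges, $G_k'$ and $G_k''$ are bounded away from zero and the first three derivatives are bounded. Proposition 4 applies.

*(b)* Take $|v|=1$. Let $\nu$ be uniform on the ball with centre $-\epsilon v$ and radius $2\epsilon$, where $\epsilon$ is small enough that this ball lies in $\mathcal M$. Under $\nu$, each $\lambda_k'x$ has negative mean and is positive with positive probability. The function $\theta\mapsto\int e^{\theta\lambda_k'x}d\nu$ thus starts at one, initially decreases, and diverges. It equals one at some $\theta_k>0$.

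With $G_k(s)=e^{\theta_ks}$, the measure $\nu$ represents the treated unit and has a bounded density with respect to $P$. Proposition 1(b) applies. Since $\int e^{\theta_1\lambda_1'x}q^*dP=1$ and $q^*P$ is absolutely continuous, the strict form of Jensen's inequality gives $\int\lambda_1'x\,q^*dP<0$. The limiting bias is therefore nonzero.

*(c)* Almost surely, any $d$ or fewer of the $\lambda_k$ are linearly independent. If they all lie in a closed half-space, those on its boundary are linearly independent, so a small change of the normal vector puts them all in an open half-space. The displayed probability of this event is Wendel's (1962) theorem. ∎
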